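\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cF}{c_{\F,d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PBE}{\overline{\mathrm{PBE}}}
\newcommand{\deval}{d_{\mathrm{eval}}}

\title{A Short Proof of the Value Error Bound\\ for the Generalized Projected Bellman Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy value estimation often returns a fixed point of a projected Bellman operator.
Patterson, White and White bound the value error of this fixed point, over a convex function class on which the projected operator contracts.
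Their bound has two cases, each with its own proof.
We replace both proofs by one observation: if projected value iteration is started at the true value function, then the value error is at most the length of the path, and the step lengths are dominated by a geometric series.
This gives a single constant, no larger than either of theirs, and it never treats the projection as linear.
The last point matters because the original paper writes its contraction hypothesis with a formula suited to linear projections.
We show that this formula suffices for subspaces and for symmetric convex classes, and that for arbitrary convex classes it must be corrected.
\end{abstract}

\noindent\textbf{Keywords:} Off-policy learning, Projected Bellman equation, Approximation error

\section{Introduction}

An agent with limited function approximation cannot represent the true values $v_\pi$ of a policy.
Temporal difference (TD) methods aim instead for a function that is unchanged by a Bellman update followed by a projection onto the function class $\F$.
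Under an off-policy state weighting, this function can be far from $v_\pi$ even when $\F$ contains a good approximation \citep{kolter2011}.
It is therefore useful to know when its error is within a constant factor of the best error available in $\F$.

The main theorem of \citet[Theorem 4, Section 6.1]{patterson2022} gives such a factor.
It allows $\F$ to be convex, and it allows the Bellman operator to expand distances.
Only the projected operator has to contract, and only on $\F$.
In this work we give a shorter proof of that theorem.
We begin with the existing arguments, so that the proofs can be compared.

\subsection{A Short History of Value Error Bounds}

The earliest arguments require the Bellman operator itself to contract.
They bound the value error by a fraction of itself plus the approximation error, and then rearrange \citep{bertsekas1996,tsitsiklis1997}.
This approach extends to convex classes, as in the recent analysis of \citet{vanderlaan2026}, but gives nothing once the Bellman operator expands.

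\citet{kolter2011} handles expansion for linear classes by splitting the error into three terms and bounding each separately.
\citet{patterson2022} use the classical argument in one case and Kolter's in the other.
They need both, because the constant from the second argument is weaker where the first applies.
As written, both cases move the projection across a difference, a step that requires linearity.

A third family of arguments expresses the error exactly through a matrix inverse or an oblique projection \citep{yu2010,scherrer2010,mou2020,amortila2023}.
These give finer, instance-dependent constants than we do, but they require $\F$ to be a subspace.

Our tool is older than all of these: it is the sum of step lengths in the contraction principle of \citet{banach1922}.
What we add is the choice to start the iteration at $v_\pi$, which may lie outside the set where the operator contracts.
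The estimate we use for the second step also occurs in Kolter's decomposition.
We are not aware of an earlier proof of the theorem along these lines.

\subsection{Contributions}

\begin{enumerate}
\item We prove both cases of the bound at once, with a constant that is never larger (Theorem~\ref{thm:main}). The proof has no inequality to solve for the unknown error, no matrix inverse and no use of linearity. The two corollaries of the original theorem also follow (Corollary~\ref{cor:local}).
\item We relate the contraction hypothesis to the formula printed for it in the original paper. We show that, with that formula read literally, the theorem fails for some convex classes (Proposition~\ref{prop:printed}).
\item We give a direct proof of the companion bound for oblique projections, without the operator norm identity cited in earlier proofs (Theorem~\ref{thm:oblique}).
\end{enumerate}
The proof of Theorem~\ref{thm:main} does not depend on the last two items.

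\section{Problem Definition and Background}

Fix a policy $\pi$ in a Markov decision process with finite state set $\mathcal{S}$.
Let $r_\pi$ be the vector of expected rewards, and let
$P(s,s') = \sum_a \pi(a|s)\Pr(s'|s,a)\gamma(s,a,s')$ be the transition matrix with the discount included.
The Bellman operator is $\T v = r_\pi + Pv$, and the true values satisfy $\T v_\pi = v_\pi$.
A positive state weighting $d$ gives the inner product $\langle x,y\rangle = \sum_s d(s)x(s)y(s)$.
We write $\|\cdot\|$ for its norm and for the induced operator norm.

\begin{assumption}[Convex Function Class]
The set $\F \subseteq \mathbb{R}^{\mathcal{S}}$ is nonempty, closed and convex.
\end{assumption}

Closedness is implicit in the original paper, since it is needed for each $y$ to have a nearest point $\Pi y$ in $\F$.
We use two textbook facts \citep[see, e.g.,][]{bauschke2011}.
First, the projection is nonexpansive: $\|\Pi x-\Pi y\| \le \|x-y\|$ for all $x,y$.
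Second, a contraction of a nonempty closed set into itself has a unique fixed point, and its iterates converge to that point.

The generalized projected Bellman error for an auxiliary class $\Hs$ is $\PBE(v) = \|\Pi_{\Hs}(\T v - v)\|^2$, where $\Pi_{\Hs}$ projects onto $\Hs$.
For $\Hs=\F$, the theorem of \citet{patterson2022} takes the solution to be the fixed point $\hat v = \Pi\T\hat v$, and so do we.
When $\F$ is a subspace, this is the same as $\PBE(\hat v)=0$.
The aim is to compare the \emph{value error} $\|\hat v - v_\pi\|$ with the \emph{approximation error}
\[
\eps = \|\Pi v_\pi - v_\pi\|.
\]

\section{Bounding the Value Error}\label{sec:bounds}

We first prove the main theorem.
We then examine the form of its hypothesis, and finish with larger auxiliary classes.

\subsection{Upper Bound when $\Hs=\F$}

Two constants describe how the projected Bellman operator $\Pi\T$ changes distances, one on the whole space and one on $\F$.

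\begin{definition}[Transition and Operator Constants]
Let $c_d = \|P\|$, and let $\cF$ be the smallest $c\ge0$ such that
\begin{equation}\label{eq:contract}
\|\Pi\T v_1 - \Pi\T v_2\| \le c\,\|v_1-v_2\| \qquad\text{for all } v_1,v_2\in\F.
\end{equation}
\end{definition}

Since $\Pi$ is nonexpansive, $\Pi\T$ is $c_d$-Lipschitz on the whole space.
In particular, $\cF\le c_d$.

\begin{theorem}\label{thm:main}
If $\cF<1$, then $\Pi\T$ has a unique fixed point $\hat v$, and
\begin{equation}\label{eq:main}
\|\hat v - v_\pi\| \le \Big(1+\frac{c_d}{1-\cF}\Big)\,\eps .
\end{equation}
\end{theorem}

\begin{proof}
Iterate $\Pi\T$ starting from $v_\pi$.
The first step goes to $\Pi\T v_\pi = \Pi v_\pi$, so it has length $\eps$.
The second has length at most $c_d\,\eps$, because $\Pi\T$ is $c_d$-Lipschitz.
After the first step the iterates lie in $\F$, where $\Pi\T$ contracts.
So each step after the second is at most $\cF$ times as long as the one before, and the iterates converge to the unique fixed point $\hat v$.
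Adding the lengths,
\[
\|\hat v - v_\pi\| \le \eps + c_d\,\eps\,\big(1+\cF+\cF^2+\cdots\big). \qedhere
\]
\end{proof}

Both cases of the original theorem are contained in \eqref{eq:main}, because
\begin{equation}\label{eq:original}
1+\frac{c_d}{1-\cF} \;\le\; C(d,\F) :=
\begin{cases}
\dfrac{1+c_d}{1-\cF} & \text{if } c_d\ge1,\\[2.5ex]
\dfrac{1}{1-c_d} & \text{if } c_d<1.
\end{cases}
\end{equation}
For the first line, increase the leading $1$ to $1/(1-\cF)$.
For the second, increase $\cF$ to $c_d$.
The inequality is strict whenever $0<\cF<c_d$.

\medskip\noindent\textbf{Remark:}
The proof uses only that $\T$ is $c_d$-Lipschitz and fixes $v_\pi$.
It therefore holds in any Hilbert space, which covers continuous states.
It also holds for the nonlinear Bellman operators used in control, with $c_d$ taken to be their Lipschitz constant.
\medskip

\citet[Corollaries 6 and 8]{patterson2022} go on to measure the error under a second weighting $\deval$, and to assume contraction only on a subset of $\F$ containing $\hat v$ and $\Pi v_\pi$.
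The first two steps of the path give both extensions.

\begin{corollary}\label{cor:local}
Let $\hat v$ be any fixed point of $\Pi\T$, and let $u=\Pi v_\pi$.
Suppose that $\|\Pi\T\hat v-\Pi\T u\|\le c\,\|\hat v-u\|$ for some $c<1$.
Then, with $\kappa=\max_s \deval(s)/d(s)$,
\[
\|\hat v-v_\pi\|_{\deval} \le \sqrt{\kappa}\,\Big(1+\frac{c_d}{1-c}\Big)\,\eps .
\]
\end{corollary}

\begin{proof}
The second step of the path goes from $u$ to $\Pi\T u$, so $\|\hat v-u\|\le c\,\|\hat v-u\|+c_d\,\eps$.
Hence $\|\hat v-u\|\le c_d\,\eps/(1-c)$.
Add the first step, and use $\|x\|_{\deval}^2\le\kappa\|x\|^2$.
\end{proof}

\subsection{The Form of the Contraction Hypothesis}

\citet{patterson2022} use $\cF<1$ to express that the projected Bellman operator is a contraction, which is \eqref{eq:contract}.
The formula printed in their Definition 3, however, is
\begin{equation}\label{eq:printed}
\|\Pi P(v_1-v_2)\| \le c\,\|v_1-v_2\| \qquad\text{for all } v_1,v_2\in\F.
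\end{equation}
For a subspace, \eqref{eq:contract} and \eqref{eq:printed} are the same inequality.
For other convex sets they can differ.
For example, taking $v_1=v_2$ shows that \eqref{eq:printed} forces $0\in\F$.
The next result, proved in Appendix~\ref{app:proofs}, describes what follows from the printed formula.

\begin{proposition}\label{prop:printed}
Suppose that \eqref{eq:printed} holds with $c<1$.
\begin{enumerate}
\item If $c_d<1$, then $\|\hat v-v_\pi\|\le\eps/(1-c_d)$.
\item If $0$ is in the relative interior of $\F$, then $\cF\le c$, and so $\|\hat v-v_\pi\|\le\eps\,(1+c_d)/(1-c)$. This includes every class with $\F=-\F$, such as linear functions with or without a norm bound on the weights.
\item In the remaining case, no factor depending only on $c$ and $c_d$ is valid in general. There are two-state problems with $c=5/6$, $c_d=5\sqrt2/6$ and a unique fixed point, for which $\|\hat v-v_\pi\|/\eps$ is arbitrarily large.
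\end{enumerate}
\end{proposition}

Thus a theorem for all convex classes cannot use \eqref{eq:printed} literally.
With the hypothesis stated as the contraction \eqref{eq:contract}, Theorem~\ref{thm:main} covers all of them.

\subsection{Upper Bound when $\Hs\supseteq\F$}

Now let $\Hs$ be a subspace containing $\F$, and define the seminorm $\|x\|_H=\|\Pi_{\Hs}(I-P)x\|$.
Since $\T v-v=(I-P)(v_\pi-v)$, we have $\PBE(v)=\|v_\pi-v\|_H^2$.
Theorem 9 of \citet{patterson2022} is stated in terms of the oblique projection $Q$, which sends each vector to its nearest point of $\F$ in this seminorm.
As that statement presupposes, we take these nearest points to exist and be unique.
The minimizer of the $\PBE$ is then $Qv_\pi$.
Let $\|Q\|$ denote the Lipschitz constant of $Q$ for the norm $\|\cdot\|$.
When $\F$ is a subspace, this is the usual operator norm.

\begin{theorem}\label{thm:oblique}
If $\F$ has more than one point and $\|Q\|$ is finite, then $\|v_\pi-Qv_\pi\|\le\|Q\|\,\eps$.
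\end{theorem}

The original proof follows \citet[Proposition 3]{scherrer2010} and cites the identity $\|I-Q\|=\|Q\|$ for nontrivial linear projections.
One known proof of that identity exchanges the lengths of two vectors \citep[see the survey by][]{szyld2006}.
In Appendix~\ref{app:proofs} we apply the same device directly to the error, so that $Q$ need not be linear.

\section{Conclusion}

The value error of the projected fixed point is at most the distance that projected value iteration travels when started at the true values.
The first step costs the approximation error, the second may expand by $c_d$, and all later steps shrink.
The two cases of the original bound are two ways of rounding up this one sum.

\medskip\noindent\textbf{What is the best constant for convex classes?}
We do not claim that \eqref{eq:main} is tight.
For subspaces, orthogonality gives smaller factors \citep{yu2010,amortila2023}.
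We have not determined the optimal function of $c_d$ and $\cF$ for general convex classes.

\appendix
\section{Remaining Proofs for Section~\ref{sec:bounds}}\label{app:proofs}

The counterexample below uses the standard characterization of the projection \citep{bauschke2011}: for $u\in\F$,
\begin{equation}\label{eq:vi}
u=\Pi y \quad\Longleftrightarrow\quad \langle y-u,\,f-u\rangle\le0 \ \text{ for all } f\in\F.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:printed}]
\textbf{Case 1.}
Here $\cF\le c_d<1$, so \eqref{eq:main} and \eqref{eq:original} apply.

\medskip\noindent\textbf{Case 2.}
Let $\Pi_V$ be the orthogonal projection onto $V=\operatorname{span}\F$.
By Pythagoras, $\Pi=\Pi\,\Pi_V$.
Take $v_1,v_2\in\F$ and put $w=v_1-v_2$.
For small $t>0$ the vector $t\,\Pi_VPw$ lies in $\F$, so $\Pi P(tw)=t\,\Pi_VPw$.
Applying \eqref{eq:printed} to the points $v_2+tw$ and $v_2$ gives $\|\Pi_VPw\|\le c\|w\|$.
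Therefore
\[
\|\Pi\T v_1-\Pi\T v_2\| \le \|\Pi_V\T v_1-\Pi_V\T v_2\| = \|\Pi_VPw\| \le c\,\|w\| .
\]
So $\cF\le c$, and \eqref{eq:main} gives the bound.
We used \eqref{eq:printed} only on the segment from $v_2$ to $v_1$.
Hence \eqref{eq:printed} on a convex subset containing $\hat v$ and $\Pi v_\pi$ likewise gives the hypothesis of Corollary~\ref{cor:local}.

\medskip\noindent\textbf{Case 3.}
We use the two-state chain of \citet{bertsekas1996} at the singular discount $5/6$ \citep[Example 1]{scherrer2010}, with a triangle in place of the linear class.
Both states move to state 2, so $Pw=\frac56(w_2,w_2)$.
Take $d=(1,1)$; normalizing $d$ would change neither the constants nor the error ratio.
Then $c_d=5\sqrt2/6$.
For $\eta>0$, set
\[
\F=\operatorname{conv}\{(0,0),\,(1,0),\,(0,-2)\},\qquad
r_\pi=\big(\tfrac53+\eta,\,-\tfrac13\big).
\]
The true values are $v_\pi=(\eta,-2)$, so $0<\eps\le\eta$.

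The point of the box $[0,1]\times[-2,0]\supseteq\F$ nearest to $(t,t)$ is $(\min\{t,1\},0)$ if $t\ge0$, and $(0,\max\{t,-2\})$ if $t\le0$.
This point lies in $\F$, so it equals $\Pi(t,t)$, and its norm is at most $|t|$.
Thus \eqref{eq:printed} holds with $c=5/6$.

Let $\hat v=(1,0)$, and let $f$ be any other point of $\F$.
Then $z=\hat v-f$ satisfies $2z_1\ge z_2\ge0$ and $z_1>0$.
Consequently
\begin{align*}
\langle\T\hat v-\hat v,\,z\rangle &= \eta z_1+\tfrac13(2z_1-z_2)>0,\\
\langle\T f-f,\,z\rangle &= \langle\T\hat v-\hat v,\,z\rangle+\langle z-Pz,\,z\rangle\\
&= \langle\T\hat v-\hat v,\,z\rangle+\big(z_1-\tfrac12z_2\big)\big(z_1-\tfrac13z_2\big)>0.
\end{align*}
By \eqref{eq:vi}, the first inequality shows that $\hat v$ is a fixed point of $\Pi\T$, and the second shows that $f$ is not.
Finally, $\|\hat v-v_\pi\|\ge2$, so the error ratio is at least $2/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oblique}]
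Put $v=Qv_\pi$, $a=\Pi v_\pi-v$ and $b=v_\pi-v$, so that $\|a-b\|=\eps$.
Since $Q$ fixes every point of $\F$, we have $\|Q\|\ge1$, and the claim is immediate if $a=0$ or $b=0$.
Otherwise, exchange the lengths of $a$ and $b$ by setting
\[
p=v+t\,\frac{\|b\|}{\|a\|}\,a,\qquad q=v+t\,\frac{\|a\|}{\|b\|}\,b ,
\]
with $t>0$ small enough that $p$ lies between $v$ and $\Pi v_\pi$, and $q$ lies between $v$ and $v_\pi$.
Expanding the square gives $\|p-q\|=t\|a-b\|=t\eps$.
By convexity $p\in\F$, so $Qp=p$.
Also $Qq=v$, because every $f\in\F$ satisfies
\[
\|q-f\|_H\ \ge\ \|v_\pi-f\|_H-\|v_\pi-q\|_H\ \ge\ \|v_\pi-v\|_H-\|v_\pi-q\|_H\ =\ \|q-v\|_H .
\]
Hence $t\|b\|=\|Qp-Qq\|\le\|Q\|\,t\eps$.
\end{proof}

\end{document}
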